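# Full vs. no information best choice game: how much one informed player can teach the others

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several buyers inspect the same $N$ independent, uniformly distributed offers. Each may buy one, without recall. Informed buyers see the values, the others see only relative ranks, and all moves are public. For $k$ buyers we study the least probability, over all strategies, that nobody obtains the best offer. Let $N\to\infty$ and then $k\to\infty$. With no informed buyer this probability decays at most exponentially. With one informed buyer it is $\exp\{-k(\log k-\log\log\log k-1+o(1))\}$, and it exceeds the optimum for $k$ informed buyers only by the factor $1+(\frac12+o(1))(\log\log k)^{-2}$. The lower bound covers every way of signalling through the moves. The strategies that attain it asymptotically are cooperative. For the two-player game of Skarupski and Szajowski we also find, for every $N$ and every priority, the largest winning probability that the uninformed player can have when his rival uses a threshold strategy. It tends to $0.43517\ldots$

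## 1. Introduction

The best choice problem has two classical forms. An observer of relative ranks finds the best object with limiting probability $1/e$. An observer of values from a known continuous distribution finds it with limiting probability $0.58016\ldots$ [3]. Skarupski and Szajowski [12] let one observer of each kind compete for the same objects. In their analysis the uninformed player draws conclusions about the current value from his rival's decision. We determine how much such inference can achieve.

### 1.1. Business motivation

Suppose that several firms buy from one stream of offers. Comparing an offer with the earlier ones is free, but valuing it requires an expert. A firm without an expert can still watch what a firm with an expert buys. How much can it gain from this? And if the firms belong to one group, how many experts does the group need?

### 1.2. Related game models

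The game with a priority parameter $p$ and one player of each kind comes from [12]. Ramsey [10] studies a rank-based game in which the second player makes inferences about the choice of the first. Eberle and Lindermayr [2] study a single player who receives a signal that carries information only through its timing.

When all $k$ players have the same information and cooperate, they form one decision maker with $k$ choices. The rank version goes back to Gilbert and Mosteller [3] and is treated for every $k$ by Matsui and Ano [7]. For the full-information version see Tamaki [13] for two choices, and [8] for a recursive description of the limit with a given number of choices. Tamaki [14] solves the problem of stopping on one of the last $k$ records. Our strategy for a single informed player is a rule of his type. To our knowledge, neither the asymptotics in $k$ of these full-information problems nor the optimum for a mixed group was known.

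We use the Poisson embedding and the box-area calculus of Gnedin [4,5]. Our lower bound for $k$ informed players uses a ballot-type event, similar to the patterns in [7]. The constant $0.43517\ldots$ is known from Petruccelli's partial-information problem [9]. Its other appearances are discussed in [5,11]. What is new here is its role as a ceiling in the game.

### 1.3. Mathematical formulation of the problem

Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. Put $M_0=0$ and $M_n=\max_{i\le n}X_i$. Object $n$ is a *candidate* if $X_n>M_{n-1}$.

There are $k$ players. Of these, $d$ observe the values and the rest observe relative ranks. At each step the players still in the game simultaneously announce S (stop) or F (go forward). If anybody says S, a priority lottery that does not depend on the values gives the object to one of the claimants, and he leaves the game. The announcements and the assignment then become public. Randomization is allowed. A player *wins* if he obtains the largest object. The game of [12] has $k=2$ and $d=1$, and there the uninformed player gets a contested object with probability $p$.

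Let $\Phi_N(k,d)$ be the infimum, over all strategy profiles, of the probability that nobody wins. In any equilibrium, for any payoffs and priorities, the winning probabilities therefore sum to at most $1-\Phi_N(k,d)$. Clearly $\Phi_N(k,d)$ does not increase with $d$, and $\Phi_N(k,k)$ is the optimal failure probability in the full-information problem with $k$ choices. Write
$$\Phi(k,d)=\limsup_{N\to\infty}\Phi_N(k,d),\qquad L=\log\log k,\qquad \theta=k/L .$$
All our lower bounds are proved for the lower limit in $N$, so the results hold for that limit too.

The main result, Theorem 1 in Section 2.5, gives the asymptotics of $\Phi(k,1)$ and the relation
$$\frac{\Phi(k,1)}{\Phi(k,k)}=1+\frac{1+o(1)}{2(\log\log k)^2}\qquad(k\to\infty).$$
Theorem 2 in Section 2.6 gives the ceiling for the uninformed player in the two-player game. In Sections 2.2–2.5, $k$ is large, and asymptotic symbols refer to $k\to\infty$ unless stated otherwise.

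## 2. Bounds for the game

### 2.1. The description of the model

Take a unit-rate Poisson process on $(0,1]\times(0,\infty)$. An atom $(s,y)$ is a *record* if no earlier atom is lower. Its *box area* is $(1-s)y$. Let $A_j$ be the box area of the record that is followed by exactly $j$ others, so that $A_0<A_1<\cdots$.

Let $\eta_n$ be the lowest height of an atom in the $n$th of $N$ equal vertical strips. The variables $X_n=e^{-\eta_n/N}$ are independent and uniform, and the candidates correspond to the strips that contain a record. Fix $j$ and let $N\to\infty$. Almost surely, the candidate $n$ followed by exactly $j$ others satisfies $N-n\to\infty$ and $(N-n)(1-X_n)\to A_j$.

Let $q_j(n)$ be the probability that a random permutation of length $n$ has $j$ records. Thus
$$\sum_jq_j(n)z^j=\frac{(z)_n}{n!},\qquad (z)_n=z(z+1)\cdots(z+n-1).$$
A box of area $u$ contains exactly $j$ records, and at least $j$ records, with the respective probabilities
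$$r_j(u)=e^{-u}\sum_n\frac{u^n}{n!}q_j(n),\qquad t_j(u)=\sum_{i\ge j}r_i(u).$$

The box areas of the records have intensity $h$, and successive box areas have the defective transition density $\kappa$ (cf. [5]), where
$$h(u)=\int_0^\infty\frac{e^{-uv}}{1+v}\,dv=e^u\int_u^\infty\frac{e^{-v}}v\,dv,\qquad \kappa(u,v)=\int_v^u\frac{e^{s-u}}s\,ds\quad(v<u).$$
These satisfy
$$\frac1{u+1}\le h(u)\le\frac1u,\qquad \frac{1-e^{v-u}}u\le\kappa(u,v)\le\frac1v. \tag{1}$$
The density of $(A_{j+i},\dots,A_j)$ at $u_0>\dots>u_i$ is
$$h(u_0)\,\kappa(u_0,u_1)\cdots\kappa(u_{i-1},u_i)\,r_j(u_i). \tag{2}$$

Lengthening a permutation from $n$ to $n+1$ raises the probability of at least $j+1$ records by $q_j(n)/(n+1)$. This gives the first identity below. Conditioning on the first record in the box gives the second:
$$ue^ut_{j+1}'(u)=\int_0^ue^sr_j(s)\,ds,\qquad t_{j+1}(u)+t_{j+1}'(u)=\frac1u\int_0^ut_j(s)\,ds .$$
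In particular each $t_j$ is nondecreasing, and
$$0\le ut_{j+1}'(u)\le t_j(u). \tag{3}$$
Integration by parts yields $\mathbf P(A_j\le u)=\int_0^uhr_j=t_{j+1}(u)+uh(u)t'_{j+1}(u)$. Hence
$$t_{j+1}(u)\le\mathbf P(A_j\le u)\le\frac1u\int_0^ut_j(s)\,ds\le t_{j+1}(u)+\frac{t_j(u)}u. \tag{4}$$

For $j\ge1$ let $c_j$ be the unique root of $e^{-u}=t_j(u)$. Then $\log2=c_1<c_2<\cdots$. Define
$$B_j=\{A_j\le c_j\},\qquad \rho_k=\mathbf P(B_k),\qquad c=c_k .$$

### 2.2. The thresholds

Put $g(z,u)=\sum_jr_j(u)z^j$ and $\lambda_j(u)=r_{j-1}(u)/r_j(u)$. Let $\mu(z,u)$ be the mean of the tilted distribution $r_j(u)z^j/g(z,u)$. It increases with $z$. We first show that
$$\lambda_j(u)\le\lambda_{j+1}(u),\qquad j-1\le\mu(\lambda_j(u),u)\le j. \tag{5}$$

Replace the Poisson number of atoms by a binomial number with parameters $m$ and $1-x$. The generating function becomes $x^m\,{}_2F_1(-m,z;1;1-1/x)$. Up to the factor $x^m$, this is a Meixner polynomial in $-z$, orthogonal for the weights $x^i$ on $i=0,1,\dots$ [6, §9.10]. Its zeros in $z$ are therefore negative. So the number of records, under any tilt, is a sum of independent Bernoulli variables.

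Such a sum has a log-concave distribution. By Darroch's theorem [1], each of its modes is within distance one of its mean. When $z$ is the ratio of the probabilities of $j-1$ and $j$, both numbers are modes of the tilted distribution. Taking $x=1-u/m$ and letting $m\to\infty$ gives (5).

Next we bound $\mu$. Under the tilt, the number $\xi$ of atoms has weights $\omega_n=u^n(z)_n/n!^2$. Given $\xi$, the mean number of records is $\sum_{i<\xi}z/(z+i)$. This lies between $\psi(\xi)$ and $1+\psi(\xi)$, where $\psi(y)=z\log(1+y/z)$.

From $(n+1)^2\omega_{n+1}=u(z+n)\omega_n$ we get $\mathbf E\xi^2=u(z+\mathbf E\xi)$, and so $\mathbf E\xi\le u+z$. For $z\ge1$, the variable $\xi$ stochastically dominates a Poisson variable $\xi'$ with mean $u$. Since $\psi(y)/y$ is convex,
$$\mathbf E\psi(\xi')=u\,\mathbf E\frac{\psi(\xi'+1)}{\xi'+1}\ge\frac u{u+1}\psi(u).$$
Using Jensen's inequality for the upper bound, we obtain for $z\ge1$
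$$\frac u{u+1}\,z\log\Big(1+\frac uz\Big)\le\mu(z,u)\le1+z\log\Big(2+\frac uz\Big). \tag{6}$$

Small boxes need another bound. For $z>1$ the function $g(z,u)$ increases with $u$. Also $\log g$ is convex in $\log z$ and vanishes at $z=1$. With $n=\lfloor\sqrt z/2\rfloor$ and $z\ge 4$ we have $g(z,\log2)\ge\frac12(z\log2/n^2)^n\ge\frac12e^n$. Therefore
$$\mu(z,u)\ge\frac{\log g(z,u)}{\log z}\ge\frac{\sqrt z/2-2}{\log z}\qquad(u\ge\log2,\ z\ge4). \tag{7}$$

Now let $u$ range over $W=[\frac12k\log k,\,2k\log k]$. For fixed $a>0$ and $z=a\theta$, both bounds in (6) equal $(a+o(1))k$. The upper bound remains valid for all smaller $u$. By (5), uniformly for $u\in W$ and $|j-k|\le1$,
$$\lambda_j(u)\sim\theta,\qquad t_j(u)\sim r_j(u),\qquad t_{j-1}(u)/t_j(u)\sim\theta, \tag{8}$$
and moreover
$$\lambda_{k+1}(u)\ge\tfrac34\theta\qquad(0<u\le2k\log k). \tag{9}$$

Take $u\in W$ and $z=\lambda_k(u)$. By (6),
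$$\log g(z,u)=\int_1^z\mu(y,u)\,\frac{dy}y\sim z\log\frac uz\sim k .$$
The tilted distribution has mode $k$ and mean at most $k$. By Markov's inequality it gives $k$ a probability between $1/(4k)$ and $1$. Consequently
$$-\log t_k(u)=k\log z-k+o(k)=k(\log k-\log L-1+o(1)).$$
It follows that $c_k\in W$ and that $c_k$ has this same expansion.

For the spacing of the thresholds, note that
$$e^{c_k-c_{k-1}}=\frac{t_{k-1}(c_{k-1})}{t_k(c_k)}\le\frac{t_{k-1}(c_k)}{t_k(c_k)}\sim\theta .$$
Thus $\log(c_k/c_{k-1})\le(1+o(1))/k$. By (3) and (8), $\log t_{k-1}$ varies by $O(\theta/k)=o(1)$ on $[c_{k-1},c_k]$. The last inequality is therefore an asymptotic equality. Finally, (4) and (8) give $\rho_k\sim t_{k+1}(c)$, because $\theta/c=O(1/\log k)$. We have proved the following.

**Lemma 1.** *As $k\to\infty$,*
$$c_k=k(\log k-\log L-1+o(1)),\qquad c_k-c_{k-1}=\log\theta+o(1),$$
$$\rho_k\sim e^{-c_k}/\theta,\qquad \rho_{k-1}\sim e^{-c_k}.$$
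*Moreover, $r_{k-1}(v)\sim\theta e^{-c_k}$ uniformly for $v\in[c_{k-1},c_k]$.*

### 2.3. Long runs of candidates

We show that, given $B_k$, all of $B_1,\dots,B_{k-1}$ are likely to occur. For $1\le i<k$ put
$$j=k-i,\qquad\delta_i=\mathbf P(B_k\setminus B_j),\qquad\Delta_i=\log(c_k/c_j).$$
On $B_k\setminus B_j$ we have $c_j<A_j<\dots<A_k\le c$.

First let $i=1$. The interval $[c_{k-1},c]$ has length $\sim\log k$, which tends to infinity, and $\Delta_1\sim1/k$. By (1), (2) and Lemma 1,
$$\delta_1\sim\theta e^{-c}\,\frac{\Delta_1^2}2\sim\frac{\rho_k}{2L^2}.$$

Next let $j\ge k/4$. Lemma 1 gives $\Delta_i\le5i/k$. For $l\le k$ we have $t_{l-1}(c)/t_l(c)\le1+\lambda_k(c)\le2\theta$. Hence $t_j(c)\le(2\theta)^ie^{-c}\le(2\theta)^{i+1}\rho_k$. By (1) and (2),
$$\delta_i\le t_j(c)\frac{\Delta_i^{i+1}}{(i+1)!}\le\frac{(10i/L)^{i+1}}{(i+1)!}\,\rho_k\le\Big(\frac{10e}L\Big)^{i+1}\rho_k .$$

Finally let $j<k/4$, and put $\ell=\lceil k^{1/4}\rceil$. We claim that $\mu(\theta/2,v)>j+\ell$ for all $v\ge c_j$. For $j\le k^{1/3}$ this follows from (7). For larger $j$, Lemma 1 gives $c_j\ge\frac14j\log k$. By (6),
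$$\mu(\theta/2,v)\ge(1-o(1))\varphi(j),\qquad\varphi(y)=\frac\theta2\log\Big(1+\frac{y\log k}{2\theta}\Big).$$
The function $\varphi$ is concave, $\varphi(0)=0$ and $\varphi(k/4)\sim k/2$. So $\varphi(j)\ge(2-o(1))j$, which proves the claim.

By the claim and (5), $\lambda_{j+\ell}(v)\le\theta/2$. Hence $r_j(v)\le(\theta/2)^\ell r_{j+\ell}(v)$ for $v\ge c_j$. Insert this in (2) and then drop the restriction on $v$. With (5) and (9) we obtain
$$\delta_i\le(\theta/2)^\ell\int_0^ch(u)r_{k+\ell}(u)\,du\le(2/3)^\ell\int_0^ch(u)r_k(u)\,du=(2/3)^\ell\rho_k .$$
Summing over $i$ gives the next lemma.

**Lemma 2.** *We have $\delta_1=(\frac12+o(1))L^{-2}\rho_k$. For every fixed $d\ge1$, we have $\sum_{i=d}^{k-1}\delta_i=O(L^{-d-1})\rho_k$.*

### 2.4. Forced choices and a cooperative profile

Consider one decision maker with several choices, who observes either values or ranks. Call a candidate *$j$-forced* if its conditional probability of being the best exceeds the conditional probability that at least $j$ further candidates will appear.

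With exactly $j$ choices left, the optimal rule given by backward induction takes a $j$-forced candidate. Indeed, passing fails with at least the first probability. Taking it and the next $j-1$ candidates fails with the second probability.

Suppose that, for each $j=k,\dots,1$, the candidate followed by exactly $j$ others is $j$-forced. By downward induction, at most $j-1$ choices remain after that candidate. None remains for the last candidate. This proves the following.

**Lemma 3.** *Suppose that for every $j=1,\dots,k$ the candidate followed by exactly $j$ others exists and is $j$-forced. Then the optimal rule with $k$ choices misses the best object.*

Under full information, the two conditional probabilities for that candidate tend to $e^{-A_j}$ and $t_j(A_j)$ as $N\to\infty$. Fatou's lemma gives
$$\liminf_N\Phi_N(k,k)\ge\mathbf P(B_1\cap\dots\cap B_k). \tag{10}$$

Under rank information, the candidates on the scale $T=\log(N/n)$ converge to a unit Poisson process. In the limit a candidate with $T<j/4$ is $j$-forced, since $\sum_{i\ge j}T^i/i!\le(e/4)^j<1$. So the rule fails if the process has at least two points in $(0,\frac14)$ and at least one in each of the next $k-1$ intervals of that length. Thus
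$$\liminf_N\Phi_N(k,0)\ge\big(1-\tfrac54e^{-1/4}\big)\big(1-e^{-1/4}\big)^{k-1}\ge\tfrac18\,5^{-k}. \tag{11}$$

Now fix $d\ge1$ and number the informed players $0,\dots,d-1$. Consider the following profile.

* Informed player $i$ waits until $i$ objects have been taken. He then takes the first later candidate with $(N-n)(1-X_n)\le c_{k-i}$.
* After $d$ objects have been taken, the uninformed players take the next $k-d$ candidates, one each.

No object is ever contested. As $N\to\infty$, the outcome converges almost surely to that of the same profile applied to the Poisson records. There it can fail in two ways.

First, all $k$ choices may be spent before the last record. Then the record taken by player $i$ is followed by at least $k-i$ others. So $B_{k-i}$ holds for every $i<d$.

Second, some informed player $i$ may pass the last record. Then $A_0>c_{k-i}$, and also $A_i\le c$ if $i\ge1$. By (1), (2) and Lemma 1, this has probability at most
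$$\frac{\Delta_i^i}{i!}\,\frac{e^{-c_{k-i}}}{c_{k-i}}=O\Big(\frac{e^{-c}}c\Big)=O\Big(\frac{\rho_k}{\log k}\Big),$$
where the first factor is $1$ for $i=0$. We have obtained the following bound.

**Lemma 4.** *For every fixed $d\ge1$,*
$$\Phi(k,d)\le\mathbf P(B_k\cap\dots\cap B_{k-d+1})+O(\rho_k/\log k).$$

### 2.5. The lower bound for one informed player

It remains to exclude better uses of a single informed player. For instance, he might let others choose first, contest objects in order to send messages, or encode a value in the time of his choice.

**The uninformed players on their own.** Let $f(n)$ be the least probability of missing the best of $n$ objects with relative ranks and $k-1$ choices. Set $f(0)=0$. Take $k\le n\le k^2$ and $j_0=\lceil20\log k\rceil$.

A candidate in position $a$ is the best with probability $a/n$. It is followed by at least $j$ candidates with probability at most $\min\{1-a/n,(\log n)^j/j!\}$. So it is $j$-forced if $a>n/2$. It is also $j$-forced if $j\ge j_0$, because then $(\log n)^j/j!\le(e/10)^j<1/n$. By Lemma 3, the optimal rule fails whenever there are at least $k$ candidates and at least $j_0$ of them lie beyond $n/2$.

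Condition on there being exactly $l\ge k$ candidates, and let $Y$ count those beyond $n/2$. Position $a\ge2$ is a candidate with odds $1/(a-1)$, independently of the others. Hence $\mathbf P(Y=y)$ is proportional to $\sigma_y\sigma'_{l-1-y}$. Here $\sigma$ and $\sigma'$ are the elementary symmetric functions of the odds with $a>n/2$ and with $2\le a\le n/2$, respectively. For $y<j_0$,
$$(y+1)\sigma_{y+1}\ge\frac{n/2-y}n\,\sigma_y\ge\frac{\sigma_y}4,\qquad(l-1-y)\,\sigma'_{l-1-y}\le(1+\log n)\,\sigma'_{l-2-y}.$$
Therefore $\mathbf P(Y=y)\le\varepsilon\,\mathbf P(Y=y+1)$ for these $y$, where $\varepsilon=O(k^{-1}\log^2k)$. Summing gives $\mathbf P(Y<j_0)\le\varepsilon$. So $f(n)\ge(1-\varepsilon)\sum_{l\ge k}q_l(n)$.

A Poisson variable $\xi_u$ with mean $u\le c$ exceeds $k^2$ with probability at most $e^{-k^2}$. Hence
$$\mathbf Ef(\xi_u)\ge(1-\varepsilon)t_k(u)-e^{-k^2}\qquad(u\le c). \tag{12}$$

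**An early first choice.** Fix a large $k$, then a large $N$, and then any profile with $d=1$. Put $V_n=(N-n)(1-M_n)$, which is nonincreasing in $n$. Let $\tau$ be the first time at which an object is taken, with $\tau=\infty$ if there is none.

Suppose that $\tau=n\le N/2$ and $V_n\ge c+1$. Write $m=N-n$. The remaining $k-1$ players, even with full information, miss the best of the last $m$ objects with probability at least $\Phi_m(k-1,k-1)$. That object is below $M_n$ with probability $M_n^m\le e^{-c-1}$. By (10) and Lemmas 1 and 2,
$$\liminf_m\Phi_m(k-1,k-1)\ge(1-o(1))e^{-c}.$$
Since $1-1/e>1/2$, on the event under consideration
$$\mathbf P(\text{nobody wins}\mid\text{history up to }n)\ge e^{-c}/2. \tag{13}$$

**The first good candidate.** Put $b=c+\log^2k$. For $1\le n\le N/2$ define
$$C_n=\Big\{M_{n-1}<1-\frac b{N-n}\le X_n\Big\}.$$
These events are disjoint, because $V_{n-1}>b\ge V_n$ on $C_n$. As $N\to\infty$,
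$$\sum_n\mathbf P(C_n)=\sum_{n\le N/2}\frac b{N-n}\Big(1-\frac b{N-n}\Big)^{n-1}\longrightarrow b\int_0^1\frac{e^{-bv}}{1+v}\,dv=1-O(1/b). \tag{14}$$

Let $C_0=\{\tau\le N/2,\ V_\tau>b\}$. The events $C_0$ and $C_n\cap\{\tau\ge n\}$, $n\ge1$, are disjoint, and together they cover $\bigcup_{n\ge1}C_n$. On $C_0$ the conditional failure probability exceeds $\rho_k$, by (13) and Lemma 1.

Now condition on $C_n\cap\{\tau\ge n\}$, on the whole history before step $n$, and on the players' randomization. Then $V_n$ is uniform on $(0,b)$. Object $n$ has relative rank one, so the announcements of the uninformed players do not depend on $V_n$. There are two cases.

*Some uninformed player says S.* Then $\tau=n$, whoever gets the object. By (13), the failure probability is at least
$$\frac{b-c-1}b\cdot\frac{e^{-c}}2\sim\frac{\log k}{2k}\,e^{-c}.$$
This exceeds $\rho_k\sim Le^{-c}/k$.

*All uninformed players say F.* Let $V_n=u\le c$ and $m=N-n$. If the informed player passes, the failure probability is at least $(1-u/m)^m$.

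If he takes the object, he leaves the game. Tell the others $X_1,\dots,X_n$, the positions of the later objects that exceed $X_n$, and the values of the later objects that do not. This can only help them. The objects above $X_n$ are still in uniformly random order, and only their relative ranks are observed. So the failure probability is at least the mean of $f$ under the binomial distribution with parameters $m$ and $u/m$.

As $N\to\infty$, these two bounds converge to $e^{-u}$ and $\mathbf Ef(\xi_u)$, uniformly in $u\le c$ and $n\le N/2$. For $u\le c$ we have $e^{-u}\ge t_k(u)$. By (12) and (4), up to an error vanishing as $N\to\infty$, the failure probability in this case is at least
$$\frac{1-\varepsilon}b\int_0^ct_k(u)\,du-e^{-k^2}\ge(1-\varepsilon)\frac cb\,\rho_k-e^{-k^2}.$$

All these estimates are uniform over the profiles. Combining them with (14) and $c/b=1-O(k^{-1}\log k)$ proves the lower bound.

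**Lemma 5.** *As $k\to\infty$,* $\displaystyle\liminf_N\Phi_N(k,1)\ge\big(1-O(k^{-1}\log^2k)\big)\rho_k .$

The proof still applies if, after every round in which he takes part, the informed player may publish all the values he has seen.

We now collect the estimates. Lemma 5, and Lemma 4 with $d=1$, give $\Phi(k,1)=(1+O(1/\log k))\rho_k$. Inequality (10), and Lemma 4 with $d=2$, give
$$\rho_k-\delta_1-\sum_{i\ge2}\delta_i\le\Phi(k,k)\le\Phi(k,2)\le\rho_k-\delta_1+O(\rho_k/\log k).$$
For any fixed $d$, the same two bounds give
$$0\le\Phi(k,d)-\Phi(k,k)\le\sum_{i\ge d}\delta_i+O(\rho_k/\log k).$$
Together with Lemmas 1 and 2 and with (11), this proves the main result.

**Theorem 1.** *For any priority rules, the following hold as $k\to\infty$.*

*(a) With one informed player,*
$$\Phi(k,1)\sim\frac{\log\log k}k\,e^{-c_k},\qquad c_k=k(\log k-\log\log\log k-1+o(1)).$$
*With no informed player, $\Phi(k,0)\ge5^{-k}/8$.*

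*(b) The cost of leaving $k-1$ players uninformed is*
$$\frac{\Phi(k,1)}{\Phi(k,k)}=1+\frac{1+o(1)}{2(\log\log k)^2}.$$

*(c) For every fixed $d\ge1$,* $\ \Phi(k,d)/\Phi(k,k)=1+O\big((\log\log k)^{-d-1}\big)$.

*(d) We have $\Phi(k+1,1)/\Phi(k,k)\sim(\log\log k)/k$. In particular, for all large $k$, one informed and $k$ uninformed players can do better than $k$ informed players.*

### 2.6. The uninformed player in the game of two

Return to the game of [12], with uninformed player I and informed player II. Call a strategy of II a *threshold strategy* if at each step he says S exactly when the value exceeds some level. The level may depend on the past and on his randomization. The strategy proposed for II in [12] is of this kind.

We compare I with a solitary player who learns each value one step late. At step $n$ this player knows $X_1,\dots,X_{n-1}$ and whether object $n$ is a candidate. Let $D_m(x)$ be his optimal winning probability when $m$ objects remain and the current maximum is $x$. Then $D_0=0$ and
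$$D_{m+1}(x)=xD_m(x)+\max\Big\{\int_x^1y^m\,dy,\ \int_x^1D_m(y)\,dy\Big\}. \tag{15}$$
Put $w_N=D_N(0)$.

**The value of $w_N$.** Let $S_m(x)$ be the probability of exactly one further candidate in the same state. Put
$$K_m(x)=\int_x^1\big(y^m-S_m(y)\big)\,dy,\qquad H_l=\sum_{i=1}^l\frac1i .$$
Condition on the number of values above $x$ among $m+1$ objects, and use $q_1(n)=1/n$ and $q_2(n)=H_{n-1}/n$. This gives
$$K_m(x)=(1-x)x^m\Big[1-\sum_{l=2}^m\binom ml\Big(\frac{1-x}x\Big)^l\frac{H_l-1}{l+1}\Big].$$
The sum increases with $m$ and decreases with $x$. So for $x<1$ we have $K_m(x)\ge0$ exactly when $x\ge a_m$, where $0=a_0=a_1<a_2<\cdots$. Also $m(1-a_m)\to\beta=2.1198\ldots$, the positive root of
$$\sum_{l\ge2}\frac{(H_l-1)\beta^l}{(l+1)!}=1 .$$

Consider a rule that stops only on candidates. Its winning indicator is the sum, over all candidates from the chosen one onwards, of
$$\mathbb I\{\text{no later candidate}\}-\mathbb I\{\text{exactly one later candidate}\}.$$
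On the event that $n$ is a candidate, whether the rule has stopped by time $n$ does not depend on $X_n$. Taking expectations bounds the winning probability by $\sum_n\mathbf EK_{N-n}(M_{n-1})^+$. Once $M_{n-1}\ge a_{N-n}$ holds, it holds at all later steps. So the rule that takes the first candidate satisfying this inequality attains the bound. Thus
$$w_N=\sum_{n=1}^N\mathbf EK_{N-n}(M_{n-1})^+=\sum_{n=1}^N\int_{a_{N-n}}^1y^{n-1}\big(y^{N-n}-S_{N-n}(y)\big)\,dy. \tag{16}$$
The second form follows from Fubini's theorem, since either $a_m=0$ or $K_m(a_m)=0$.

The terms in (16) are uniformly $O(1/N)$. Substituting $y=1-u/(N-n)$ and passing to the limit in the Riemann sum gives
$$w_N\longrightarrow\int_0^\beta h(u)\big(r_0(u)-r_1(u)\big)\,du=0.43517\ldots \tag{17}$$
This is Petruccelli's constant [5,9,11].

**The upper bound in the game.** We show by induction on $m$ that I wins in the last $m$ steps with conditional probability at most $D_m(x)$, given the entire past and the players' randomization.

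Suppose that I claims a candidate with $m$ objects still to come. He receives it with a probability $\alpha(y)$ that depends on its value $y$. If II uses a threshold strategy, or if $p=1$, then $\alpha$ is nonincreasing.

Let $x_m^*$ be the Gilbert–Mosteller threshold [3]. For $y\ge x_m^*$, even the full-information continuation value is at most $y^m$, so $D_m(y)\le y^m$. For $y<x_m^*$ we have $D_m(y)\ge S_m(y)>y^m$. Therefore the gain from the claim satisfies
$$\int_x^1\alpha(y)\big(y^m-D_m(y)\big)dy\le\alpha(x_m^*)\int_x^1\big(y^m-D_m(y)\big)dy\le\Big(\int_x^1\big(y^m-D_m(y)\big)dy\Big)^+ .$$
Claiming a non-candidate gains nothing. With (15), this completes the induction.

**Attainment.** For $N\ge3$, let II take the first object $n$ with $M_n\ge a_{N-n-1}$, whether or not it is a candidate. This is a threshold strategy. Let I take the next candidate. He then carries out exactly the optimal rule of the solitary player. For $N\le2$, let II never stop and let I take the first object. We have proved the following.

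**Theorem 2.** *For every $N$ and every $p\in[0,1]$, the maximum winning probability of player I, over all his strategies and all threshold strategies of player II, equals $w_N$, given by (16). For $p=1$ the same is true over all strategies of player II. As $N\to\infty$, $w_N\to0.43517\ldots$*

The restriction on II cannot simply be dropped. Take $N=2$ and $p=0$. Let I claim at both steps, and let II claim only the first object, and only if $X_1<1/2$. Then I wins with probability $3/4$, whereas $w_2=1/2$.

## 3. Numerical example

### 3.1. Probability that nobody wins

The first row of the table comes from the limiting values in [3,7]. The second row is $\min_u\{\mathbf P(A_0>u)+\mathbf P(A_k\le u)\}$, the limiting failure probability in Tamaki's problem [14]. It is achieved by our profile for $d=1$ with the best level $u$ in place of $c_k$.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
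| $\Phi(k,0)$ | 0.632 | 0.409 | 0.268 | 0.177 |
| upper bound for $\Phi(k,1)$ | 0.420 | 0.158 | 0.054 | 0.017 |

For two informed players the value is about $0.156$ [13]. So already for $k=2$ the second expert adds very little. These numbers are only an illustration and are not used in the proofs.

### 3.2. The ceiling for player I

Formula (16) gives $w_2=w_3=1/2$, as in the classical secretary problem. For $N=4$ we have $a_2=1/(1+\sqrt6)$ and $w_4=0.483\ldots$, against the classical $11/24=0.458\ldots$. In the limit, watching a rival who uses thresholds can close at most about $32\%$ of the gap between $1/e$ and $0.58016\ldots$

## 4. Conclusion

The move of an informed player has limited value for one observer. Against threshold play, the uninformed player of [12] cannot exceed $w_N$, whatever the priority. For a large cooperating group with a long horizon, the same single move is asymptotically as good as informing every member. No signalling through the moves removes the remaining relative loss of $(\frac12+o(1))(\log\log k)^{-2}$, but a second informed player does.

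The bounds apply to every equilibrium within the stated classes of strategies. We do not claim that the profiles attaining them are equilibria of the competitive game. The expansions in Theorem 1 converge very slowly and are not meant as approximations for small $k$. It remains open whether the order in Theorem 1(c) is exact for $d\ge2$, and whether $\Phi(k+1,1)<\Phi(k,k)$ for every $k$.

## References

1. J. N. Darroch, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 35 (1964), 1317–1321.
2. F. Eberle and A. Lindermayr, The secretary problem with a stochastic precursor, arXiv:2605.22653.
3. J. P. Gilbert and F. Mosteller, Recognizing the maximum of a sequence, *J. Amer. Statist. Assoc.* 61 (1966), 35–73.
4. A. V. Gnedin, On the full information best-choice problem, *J. Appl. Probab.* 33 (1996), 678–687.
5. A. V. Gnedin, Best choice from the planar Poisson process, *Stochastic Process. Appl.* 111 (2004), 317–354.
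6. R. Koekoek, P. A. Lesky and R. F. Swarttouw, *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, Springer, 2010.
7. T. Matsui and K. Ano, Lower bounds for Bruss' odds problem with multiple stoppings, *Math. Oper. Res.* 41 (2016), 700–714.
8. *Monotone multiple stopping and best-choice problems*, preprint, arXiv:2612.42203.
9. J. D. Petruccelli, On a best choice problem with partial information, *Ann. Statist.* 8 (1980), 1171–1174.
10. D. Ramsey, A Stackelberg game based on the secretary problem: optimal response is history dependent, arXiv:2409.04153.
11. S. M. Samuels, Why do these quite different best-choice problems have the same solutions?, *Adv. Appl. Probab.* 36 (2004), 398–416.
12. M. Skarupski and K. Szajowski, Full vs. no information best choice game with finite horizon, arXiv:1809.02955.
13. M. Tamaki, Optimal selection with two choices: full information case, *Math. Japonica* 25 (1980), 359–368.
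14. M. Tamaki, Sum the multiplicative odds to one and stop, *J. Appl. Probab.* 47 (2010), 761–777.
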